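# Releasing a Whole Unattributed Histogram with the Error Probabilities of a Single Private Query

Claude

*Autonomous unpublished manuscript*

## Abstract

An unattributed histogram lists $n$ counts in sorted order. Hay, Rastogi, Miklau and Suciu released it under $\epsilon$-differential privacy with squared error $O(d\log^3 n/\epsilon^2)$, where $d$ is the number of distinct counts. We determine the optimal probability of every individual error. Suppose that $\lambda$ records must be added or removed to move a sorted count to a given value. Our sorted output moves it that far with probability at most $Ce^{-\epsilon\lambda}$, for an absolute constant $C$. The exponent is optimal even for a mechanism that releases only one count. We also show that the exact single-query probability $e^{-\epsilon\lambda}/(1+e^{-\epsilon})$ is attainable for all counts at once if and only if $e^\epsilon\ge 1+2\cos\frac{\pi}{n+1}$. As a consequence, the squared error falls to $O(d_\epsilon/\epsilon^2)$, where $d_\epsilon\le d$ is the number of counts that are distinct at resolution $1/\epsilon$.

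## 1. Introduction

Degree sequences and word frequency lists are histograms whose labels do not matter. Hay et al. [12] proposed to release such a histogram by sorting its $n$ counts, adding Laplace noise, and projecting the noisy answer $\tilde{\mathbf S}$ onto the sorted sequences. If the $d$ distinct counts have multiplicities $n_1,\dots,n_d$, their Theorem 2 bounds the total squared error by
$$\sum_{k=1}^d \frac{c_1\log^3 n_k+c_2}{\epsilon^2}.$$
Results on isotonic regression sharpen this to $O(d\log(en/d)/\epsilon^2)$ [4, 19]. The estimator of Gao, Han and Zhang [8], applied to $\tilde{\mathbf S}$, gives $O(d\log\log(16n/d)/\epsilon^2)$.

To see what one could hope for, consider the sorted counts $\langle 10,2,2,0\rangle$ and an analyst who asks only whether the third count is at least 5. The answer is no. Changing it takes six records, because the second count must rise too. Spending the whole privacy budget on this question gives an error probability of about $e^{-6\epsilon}$.

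An analyst who wants the full histogram asks all such questions together, and a single record affects the difficulty of many of them. One would therefore expect to divide the budget. Even a constant share $c\epsilon$ per question would be a real loss, since $e^{-c\epsilon\lambda}$ exceeds $e^{-\epsilon\lambda}$ by an unbounded factor. We show that no division is needed.

**Overview of Approach.** We use the ordering constraints while randomizing, instead of afterwards. We draw the histogram as a set of cells, one for each record, and arrange that each cell on which input and output disagree costs a factor $e^{-\epsilon}$ in likelihood. A sorted output that is wrong about one cell is wrong about every cell that this error forces, so the factors multiply. The difficulty is to make the probabilities sum to one on every input. For larger $\epsilon$ an inclusion–exclusion identity does this. For smaller $\epsilon$ we prove that it cannot be done exactly, and we give an adaptive search whose total shortfall on any one question is bounded.

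**Contributions.**

1. We give a mechanism that attains the exact single-query error probabilities, and we find the precise range of $\epsilon$ in which one exists. The range includes all $\epsilon\ge\ln 3$ (Theorem 1).
2. For every $\epsilon>0$, we attain these probabilities up to an absolute constant. One release is then competitive with every median-unbiased mechanism, on every input, at every rank, and for every monotone loss (Theorem 2 and Corollary 1).
3. We remove all logarithms from the squared error bound of [12], replace $d$ by $d_\epsilon$, and prove a matching lower bound for all private mechanisms (Theorem 3). No post-processing of $\tilde{\mathbf S}$ achieves this error (Proposition 2).

## 2. Background

We sort in decreasing order, $s_1\ge\dots\ge s_n$, and assume that counts lie in $\{0,\dots,M\}$ for a public bound $M$. No error bound depends on $M$, and Section 4.2 removes the assumption. Throughout, $q=e^{-\epsilon}$. Notation is summarized in Appendix A, and proofs are in Appendix B.

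A *cell* is a pair $(i,v)\in G=[n]\times[M]$, in column $i$ and row $v$. Cells are ordered coordinatewise. We write ${\downarrow}x=\{y:y\le x\}$ and ${\uparrow}x=\{y:y\ge x\}$. We identify an integer vector $s$ with the set $\{(i,v):v\le s_i\}$. Sorted vectors are then the downward closed sets, which we call *diagrams*. Rotating the grid by a half turn and taking complements exchanges "up" with "down". We refer to this as symmetry.

### 2.1 Differential Privacy

A mechanism is $\epsilon$-differentially private [6] if adding or removing a record changes the probability of any event by a factor of at most $e^\epsilon$. Adding a record adds one cell to the diagram [12, Proposition 3]. Conversely, a diagram $s$ is realized by the database with $s_i$ records in bin $i$. For both upper and lower bounds we may therefore take inputs to be diagrams, with neighbors differing in one cell. We write $P_s$ for probability on input $s$, and $t$ for the output.

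### 2.2 The Single-Query Benchmark

The cell $(i,v)$ stands for the question "is $s_i\ge v$?"

**Definition 1 (Depth).** Let $s^x=s\cup{\downarrow}x$ if $x\notin s$, and $s^x=s\setminus{\uparrow}x$ if $x\in s$. The *depth* of $x$ is $\lambda_s(x)=|s\triangle s^x|$.

The depth is the least number of records that must be added or removed to change the answer. It is the inverse sensitivity of the question [1].

**Example 1.** For $s=\langle10,2,2,0\rangle$ and $x=(3,5)$, we have $s^x=\langle10,5,5,0\rangle$ and $\lambda_s(x)=6$.

**Definition 2 (Error probability).** An output $t\in\mathbb R^n$ *errs on* $x=(i,v)$ if $t_i\ge v>s_i$ or $t_i\le v-1<s_i$. We write $e_s(x)$ for the probability of this event. A mechanism is *$\alpha$-centered* at rank $i$ if $P_s(t_i\ge s_i)\ge\alpha$ and $P_s(t_i\le s_i)\ge\alpha$ for all $s$.

Being $\frac12$-centered means being median-unbiased, as $\tilde{\mathbf S}$ is. Two-sided geometric noise [10] is $\frac1{1+q}$-centered. The next statement is the standard group privacy bound for unbiased mechanisms (cf. [1]).

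**Proposition 1.** *If an $\epsilon$-differentially private mechanism is $\alpha$-centered at rank $i$, then $e_s(x)\ge\alpha q^{\lambda_s(x)}$ for every $s$ and every $x$ in column $i$. Moreover, $\alpha\le 1/(1+q)$.*

This applies even if the mechanism estimates nothing but $s_i$.

## 3. Meeting the Benchmark Exactly

We look for weights $w$ such that $w(t)q^{|s\triangle t|}$ is a probability distribution over diagrams $t$ for every $s$. Mechanisms of this form are the tight-constraints mechanisms of ElSalamouny et al. [7].

### 3.1 Constrained Sampling: Computing $\mathbf W$

A *corner* of a diagram $t$ is a cell whose addition or removal leaves a diagram. A removable corner $y$ *conflicts* with an addable corner $z$ if $y<z$. A set of corners is *free* if it contains no conflict. Put $\tau=q/(1+q)$, and define $\mathbf W$ by
$$P_s(t)=w(t)\,q^{|s\triangle t|},\qquad w(t)=\sum_{S\text{ free in }t}(-\tau)^{|S|}.$$

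**Example 2.** Let $M>10$. The diagram $\langle10,2,2,0\rangle$ has five corners and one conflict, so its weight is $(1-2\tau)(1-\tau)^3$. For $n=2$, the diagram $\langle2,1\rangle$ has four corners whose conflicts form a path. Its weight $(1-\tau)(1-3\tau)$ is negative when $\epsilon<\ln2$.

### 3.2 Utility Analysis: the Accuracy of $\mathbf W$

Let $\epsilon_n=\ln\bigl(1+2\cos\frac{\pi}{n+1}\bigr)$. Thus $\epsilon_1=0$, $\epsilon_2=\ln2$, and $\epsilon_n$ increases to $\ln3$.

**Theorem 1.**

*(i) If $\epsilon\ge\epsilon_n$, then $\mathbf W$ is a well-defined $\epsilon$-differentially private mechanism, and for all $s$ and $x$,*
$$e_s(x)=\frac{q^{\lambda_s(x)}}{1+q}.$$
*It can be sampled with $\mathrm{poly}(n,M)$ real arithmetic operations.*

*(ii) Consider $\epsilon$-differentially private mechanisms on diagrams with outputs in $\{0,\dots,M\}^n$, sorted or not, that satisfy $e_s(x)\le q^{\lambda_s(x)}/(1+q)$ for all $s$ and $x$. If $\epsilon\ge\epsilon_n$, then $\mathbf W$ is the only one. If $\epsilon<\epsilon_n$ and $M\ge n+2$, there is none.*

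## 4. Meeting the Benchmark at Every Privacy Level

We now define a mechanism $\mathbf N$ for all $\epsilon$. For $\epsilon\ge\ln3$ it is $\mathbf W$. For $\epsilon<\ln3$ it is the following search.

### 4.1 Constrained Search: Computing $\mathbf N$

The search maintains diagrams $t^-\subseteq t^+$, initially $\emptyset$ and $G$. The *band* $B=t^+\setminus t^-$ holds the undecided cells. It is *$A$-thin* if it contains no rectangle of more than $A$ cells. For $z\in B$, let $\beta^+(z)$ and $\beta^-(z)$ be the numbers of cells in the bounding boxes of ${\uparrow}z\cap B$ and ${\downarrow}z\cap B$.

Fix a sufficiently large absolute constant $a_0$. Stages are indexed by $a\in\{a_0,2a_0,4a_0,\dots\}$. They run in decreasing order, starting from the least such $a$ with $a\ge\epsilon nM$. Stage $a$ uses the parameters
$$A=a/\epsilon,\qquad \theta=a^{-3},\qquad \gamma_a=\epsilon(1-a^{-2}).$$
It receives an $A$-thin band and makes it $A/2$-thin in two steps.

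**Trimming.** Simultaneously add to $t^-$ all band cells with $\beta^+>a^8A$, and remove from $t^+$ all band cells with $\beta^->a^8A$. This step does not read the data.

**Testing.** While $B$ contains a rectangle of more than $A/2$ cells, take the first one in a fixed order. Along each side of length $m\ge3$, take three consecutive intervals of length $\lfloor m/3\rfloor$. Along a shorter side, take one position three times. Pairing the intervals in order gives three disjoint increasing blocks, each with at least $A/50$ cells.

Let $R$ be the middle block. Let $X={\downarrow}x\cap B$ for the greatest cell $x$ of the first block, and $X'={\uparrow}x'\cap B$ for the least cell $x'$ of the third. Then $X<R<X'$ cell by cell. The test has two outcomes: *in* adds $X$ to $t^-$, and *out* removes $X'$ from $t^+$. Cells decided by a test are called *certified*.

It remains to give the outcome probabilities. Let
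$$\psi(k)=\frac1{1+e^{-\kappa(k-|R|/2)}},\qquad \kappa=\frac{2}{|R|}\ln\frac{1-\theta}{\theta},$$
so that $\psi(0)=\theta$ and $\psi(|R|)=1-\theta$. For an earlier test $T$, from any stage, let $\psi_T$ be its function $\psi$ if the outcome was *in*, and $1-\psi$ otherwise. For any set of cells $\sigma$, put
$$f(\sigma)=\prod_{T\text{ earlier}}\psi_T(|\sigma\cap R_T|).$$
Now let $\sigma$ be the input $s$ with every certified cell overwritten by its certified value, and define
$$\rho=e^{-\gamma_a|X\setminus s|}\,\frac{f(\sigma\cup X)}{f(\sigma)},\qquad
\rho'=e^{-\gamma_a|X'\cap s|}\,\frac{f(\sigma\setminus X')}{f(\sigma)}.$$
With $k=|s\cap R|$, the probabilities are
$$\Pr[\textit{in}]=\psi(k)\,\rho\,\frac{1-\theta\rho'}{1-\theta},\qquad
\Pr[\textit{out}]=(1-\psi(k))\,\rho'\,\frac{1-\theta\rho}{1-\theta}.\tag{1}$$

**Output.** After stage $a_0$, return $t=t^-\cup\{z\in B:\beta^-(z)\le a_0/\epsilon\}$.

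The ratios of $f$ are what preserve the exponent. Earlier tests have already spent some privacy on the cells of $X$. When $X$ is certified, the ratio cancels almost all of that dependence, so nearly the full budget is available for these cells again.

### 4.2 Utility Analysis: the Accuracy of $\mathbf N$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $\epsilon>0$, $n$ and $M$, the mechanism $\mathbf N$ is $\epsilon$-differentially private, outputs a diagram, and satisfies*
$$e_s(x)\le C\,e^{-\epsilon\lambda_s(x)}\qquad\text{for all } s \text{ and } x.$$
*It uses $\mathrm{poly}(n,M)$ real operations, including exponentials and logarithms.*

No mechanism, centered or not, has a better exponent. For $n=1$, privacy gives $e_0(1,v)\ge q^{v+k}\bigl(1-e_{v+k}(1,v)\bigr)$. Fixing a large $k$ and letting $v$ grow shows that a bound $C'e^{-\epsilon'\lambda}$ valid for all $M$ requires $\epsilon'\le\epsilon$.

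**Corollary 1.** *Fix an input $s$ and a rank $i$. Let $\ell$ be any loss with $\ell(0)=0$ that is non-decreasing as its argument moves away from zero in either direction.*

*(i) The risk $\mathbb E\,\ell(t_i-s_i)$ of $\mathbf N$ is at most $2C$ times that of any median-unbiased $\epsilon$-differentially private estimator of $s_i$.*

*(ii) For $\epsilon\ge\epsilon_n$, the risk of $\mathbf W$ is the minimum among all $\frac1{1+q}$-centered $\epsilon$-differentially private estimators of $s_i$.*

*(iii) With probability at least $1-\delta$, the value $t_i$ returned by $\mathbf N$ is the exact $i$th count of a database within $\epsilon^{-1}\ln(2C/\delta)$ records of the input.*

The bound $M$ is needed only for computation. On a fixed input, Theorem 2 shows that the output distributions are tight as $M\to\infty$. There are countably many inputs, so a diagonal subsequence converges on all of them. The limit is a mechanism for unbounded counts with the same privacy and error bounds.

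## 5. Squared Error

We return to the measure used in [12], $\mathit{error}_s=\mathbb E\|t-s\|_2^2$. Let $b=\lceil1/\epsilon\rceil$, and let $d_\epsilon(s)$ be the least number of intervals of $b$ consecutive integers that cover the counts of $s$. By the greedy algorithm, this is also the largest number of counts that are pairwise at least $b$ apart. Always $d_\epsilon\le d$. Let
$$V=\frac{2q}{(1-q)^2}\le\frac2{\epsilon^2}$$
be the variance of geometric noise for one count. Call $s'$ *close* to $s$ if $\lambda_s(x)\le b$ for every $x\in s\triangle s'$.

**Theorem 3.**

*(i) For all $\epsilon$ and $s$, $\ \mathit{error}_s(\mathbf N)\le 6C\,d_\epsilon(s)V$.*

*(ii) For $\epsilon\ge\ln3$, $\ \mathit{error}_s(\mathbf N)\le(1+e^{-\epsilon})\,dV$.*

*(iii) For every $s$ with $s_1\le M-b$, every $\epsilon$-differentially private mechanism has error at least $d_\epsilon(s)V/24$ on some input close to $s$.*

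If $s'$ is close to $s$, then $\|s'-s\|_\infty\le b$, and so $d_\epsilon(s')\le3d_\epsilon(s)$. Parts (i) and (iii) therefore match up to a constant around each such $s$.

A database of $N$ records has $b\binom{d_\epsilon}{2}\le N$. For $\epsilon\le1$, its error is thus $O(\sqrt N\epsilon^{-3/2}+\epsilon^{-2})$.

Better inference from $\tilde{\mathbf S}$ cannot give part (i).

**Proposition 2.** *For every $\epsilon\le\frac12$ there is a family of inputs with $d_\epsilon=1$ on which every estimator computed from $\tilde{\mathbf S}$ has worst-case error at least $\epsilon^{-3}/64$.*

The error of $\mathbf N$ on this family is $O(\epsilon^{-2})$.

## 6. Related Work

The problem and the use of ordering constraints come from Hay et al. [12]. The isotonic regression bounds [4, 8, 19] take the noise as given, so Proposition 2 applies to all of them. For the other task in [12], range queries, Harrison and Leeman [11] have shown that squared error of order $\log^3 n$ is necessary at fixed $\epsilon\le1$.

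Later work on unattributed histograms has mostly studied worst-case $L_1$ error. Blocki et al. [2] applied the exponential mechanism to integer partitions. Suresh [20] and Manurangsi [14] obtained the optimal order of that error in terms of $N$ and $\epsilon$. Ghazi et al. [9] treat the shuffle and pan-private models. Proserpio et al. [16] view a degree sequence as a staircase and measure it along both axes.

The benchmark comes from work on a single query: the geometric mechanism of Ghosh et al. [10], the inverse sensitivity framework of Asi and Duchi [1], and the optimal mechanisms for one Boolean function of D'Oliveira et al. [5]. Our contribution is to meet it for all ranks and thresholds in one release. Brenner and Nissim [3] rule out optimality for all Bayesian priors at once for histogram queries, which is a different requirement.

The form of $\mathbf W$ is from [7], and its weights are a weighting in the sense of Leinster [13]. Identities like Lemma 1 below are known for growth series of cube complexes [15]. The function $w$ is an independence polynomial at a negative argument, as in Shearer's work on the local lemma [18]. Summable privacy charges in a recursive search appear in PrivTree [21]. Our squared error lower bounds use Assouad's method (see [17]).

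## 7. Conclusions

A sorted histogram can be released with the error probabilities of a single query: exactly when $\epsilon\ge\epsilon_n$, and up to an absolute constant otherwise. This also determines the optimal squared error up to a constant.

The constant $C$ that our proof gives for $\epsilon<\ln3$ is very large. We claim no practical gain in that range, and we report no experiments. The best value of $C$ remains open.

## Appendix A. Notational Conventions

| Symbol | Meaning |
|---|---|
| $s$, $t$ | Input and output |
| $s^x$, $\lambda_s(x)$ | Nearest diagram that differs from $s$ at $x$, and its distance |
| $e_s(x)$ | Probability of erring on $x$ |
| $q$, $\tau$, $b$ | $e^{-\epsilon}$, $\ q/(1+q)$, $\ \lceil1/\epsilon\rceil$ |
| $B$, $\beta^\pm$ | Band, and bounding box sizes within it |
| $d_\epsilon$, $V$ | Distinct counts at resolution $b$, and variance of geometric noise |

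## Appendix B. Proofs

**Proof of Proposition 1.** If $x=(i,v)\notin s$, then $s^x_i=v$. Applying privacy $\lambda_s(x)$ times gives
$$P_s(t_i\ge v)\ge q^{\lambda_s(x)}P_{s^x}(t_i\ge v)\ge\alpha q^{\lambda_s(x)}.$$
The case $x\in s$ is symmetric. At a cell of depth one we get $\alpha q\le e_s(x)\le1-\alpha$, so $\alpha\le1/(1+q)$. ∎

### B.1 Proof of Theorem 1

We first show that the weights normalize, and then determine when they are non-negative.

**Lemma 1.** *For every $\epsilon>0$ and every diagram $s$, $\ \sum_t w(t)q^{|s\triangle t|}=1$.*

*Proof.* A set $S$ is a free set of corners of $t$ exactly when all sets in the cube $\{t\triangle S':S'\subseteq S\}$ are diagrams. It is then free at every vertex of that cube.

Expand $w$ and group the pairs $(t,S)$ by cube. Each cube has one vertex $u$ that disagrees with $s$ on all of $S$. The cube contributes
$$(-\tau)^{|S|}(1+1/q)^{|S|}q^{|s\triangle u|}=(-1)^{|S|}q^{|s\triangle u|}.$$
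Let $K(u)$ be the set of corners of $u$ in $s\triangle u$. It is free, because a removable corner outside $s$ cannot lie below an addable corner inside $s$. The total is therefore
$$\sum_u q^{|s\triangle u|}\sum_{S\subseteq K(u)}(-1)^{|S|}.$$
If $u\ne s$, then $K(u)$ contains a maximal cell of $u\setminus s$ or a minimal cell of $s\setminus u$, and the inner sum vanishes. The term $u=s$ equals 1. ∎

**Lemma 2.** *If $\epsilon\ge\epsilon_n$, all weights are non-negative. If $\epsilon<\epsilon_n$ and $M\ge n+2$, some weight is negative.*

*Proof.* Suppose $y<z$ are corners. Then $y$ is removable and $z$ is addable. A cell strictly between them would be both in $t$ and outside it, so $y$ and $z$ are adjacent in the grid. Hence each diagonal $i-v=\text{const}$ holds at most one corner, and conflicts join consecutive diagonals. The conflict graph is thus a disjoint union of paths. It has at most $2n$ vertices, two per column.

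The weight is a product over these paths. A path with $k$ vertices contributes $p_k$, where
$$p_{-1}=p_0=1,\qquad p_k=p_{k-1}-\tau p_{k-2}.$$
If $\tau\le\frac14$, that is, $\epsilon\ge\ln3$, induction gives $p_k\ge p_{k-1}/2>0$. Otherwise write $\tau=1/(4\cos^2\phi)$ with $0<\phi<\pi/4$. Then $e^\epsilon=1+2\cos2\phi$, and the recurrence gives
$$p_k=\frac{\sin((k+2)\phi)}{(2\cos\phi)^{k+1}\sin\phi}.$$
The condition $\epsilon\ge\epsilon_n$ is equivalent to $(2n+2)\phi\le\pi$. It makes $p_1,\dots,p_{2n}$ non-negative.

If the condition fails, take the least $m\le n$ with $(2m+2)\phi>\pi$. Then $p_{2m}<0$. The diagram $\langle m+1,m,\dots,2,0,\dots,0\rangle$ has a path of $2m$ corners, and one further isolated corner if $m<n$. Its weight is negative. ∎

**Proof of Theorem 1(i).** By Lemmas 1 and 2, $\mathbf W$ is well defined. It is private because neighboring inputs change $|s\triangle t|$ by one.

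Let $x\notin s$, and put $g=s^x$ and $g'=g\setminus\{x\}$. Both are diagrams. Every diagram $t$ containing $x$ contains ${\downarrow}x$, so $|s\triangle t|=\lambda_s(x)+|g\triangle t|$. With $p=P_g(x\in t)$, this gives $e_s(x)=q^{\lambda_s(x)}p$. Similarly,
$$P_{g'}(x\in t)=qp,\qquad P_g(x\notin t)=q\,P_{g'}(x\notin t).$$
Hence $1-p=q(1-qp)$, and $p=1/(1+q)$. The case $x\in s$ is symmetric.

For sampling, note that the corners in column $i$ are determined by $t_{i-1},t_i,t_{i+1}$, and that conflict paths run through consecutive columns. A dynamic program over columns, storing two consecutive counts and the length of the current path, computes all the required conditional probabilities. ∎

**Proof of Theorem 1(ii).** A mechanism satisfying the stated bound is $\frac1{1+q}$-centered. By Proposition 1, it satisfies the bound with equality.

Let $s$ and $s'=s\cup\{y\}$ be neighboring diagrams. The equalities give
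$$P_{s'}(x\in t)=q^{-1}P_s(x\in t)\ \text{ for all }x\ge y,\qquad P_{s'}(y\notin t)=q\,P_s(y\notin t).$$
These are the extreme ratios that privacy allows, so they hold for each individual output in the respective events.

An unsorted output contains some $x$ and omits some $y<x$. Taking $s'={\downarrow}y$, it obeys both ratios. Its probability is therefore zero on this input, and by privacy on all inputs.

For a sorted output, the ratios show that $P_s(t)/q^{|s\triangle t|}$ is the same on neighboring inputs. Thus $P_s(t)=w'(t)q^{|s\triangle t|}$ for some $w'\ge0$.

The matrix $(q^{|s\triangle t|})_{s,t}$ is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$. It is therefore positive definite, and Lemma 1 forces $w'=w$. Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 2

Theorem 1 covers $\epsilon\ge\ln3$, so assume $\epsilon<\ln3$. All constants hidden in $O(\cdot)$ are absolute and independent of $a_0$. We treat the geometry of the band first, then the likelihood of a run, and finally the error probability.

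**Lemma 3.** *Let $B$ be an $A$-thin band and let $a\ge2$.*

*(i) Every $z\in B$ has $\beta^+(z)\beta^-(z)\le A^2$.*

*(ii) If $x\in B$ and $\beta^-(x)\le a^8A$, then $Y={\downarrow}x\cap B$ has at most $A(1+8\ln a)$ cells.*

*(iii) In that case, at most $O(Aa^{-2}\ln a)$ cells $z\in Y$ have $\beta^+(z)>a^8A$.*

*The symmetric statements also hold.*

*Proof.* If $y\le z$ are in $B$, then the whole rectangle $[y,z]$ is in $B$. Let $r^+$ and $r^-$ count the cells of $B$ in the row of $z$ that are $\ge z$ and $\le z$. Define $c^+$ and $c^-$ likewise for its column. Then $\beta^\pm(z)=r^\pm c^\pm$.

The first band cell of the row and the last band cell of the column span a rectangle in $B$, so $r^-c^+\le A$. Similarly $r^+c^-\le A$. Multiplying gives (i).

For the remaining parts we use a counting bound, obtained by comparison with the area under a hyperbola:
$$\#\{(j,h)\in[J]\times[H]:jh\le D\}\le D\bigl(1+\max\{0,\ln(JH/D)\}\bigr).\tag{2}$$
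Index each $z\in Y$ by the width $j$ and height $h$ of $[z,x]$. Then $jh\le A$, and the bounding box of $Y$ has $JH\le a^8A$. So (2) gives (ii).

For (iii), at most $Aa^{-4}(1+12\ln a)$ cells of $Y$ have $jh\le Aa^{-4}$, by (2). Any other cell with $\beta^+(z)>a^8A$ satisfies
$$r^-c^-<Aa^{-8}<jh\,a^{-4}$$
by (i). Hence $r^-<ja^{-2}$ or $c^-<ha^{-2}$. The cell $z$ is in position $r^-$ of its row of $Y$, and that row has length at least $j$. The first alternative therefore holds for at most an $a^{-2}$ fraction of each row. Likewise, the second holds for at most an $a^{-2}$ fraction of each column. Together they account for at most $2|Y|a^{-2}$ cells, and (iii) follows from (ii). ∎

On $B$, the function $\beta^+$ is non-increasing and $\beta^-$ is non-decreasing. By Lemma 3(i), the two trimmed sets are disjoint. Hence $t^-\subseteq t^+$ remain diagrams throughout, and the output is a diagram between them. Each test shrinks the band, so there are at most $nM$ tests, which gives the running time.

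A *transcript* is the sequence of all test outcomes. It determines the bands, the tested sets and the output, without reference to $s$. A test *involves* the cells of $X\cup R\cup X'$.

**Lemma 4.** *In every transcript, each cell $z$ is involved in at most $\nu_a=1+100(1+8\ln a)$ tests of stage $a$. If $a_0$ is large enough, then also*
$$\sum_{T:\,z\in R_T}\kappa_T\le\frac\epsilon2,\qquad \sum_{T:\,z\in R_T}\kappa_T^2|R_T|\le\epsilon.\tag{3}$$

*Proof.* A cell involved in stage $a$ has survived trimming. By Lemma 3(ii), at most $2A(1+8\ln a)$ band cells are comparable with it. Since $X<R<X'$, a test involving $z$ either decides $z$ or decides at least $A/50$ cells comparable with $z$. This gives the first claim.

A test of stage $a$ has $\kappa=O(\epsilon a^{-1}\ln a)$ and $\kappa|R|=O(\ln a)$. Both sums are therefore $\epsilon\sum_aO(a^{-1}\ln^3a)$. As $a$ ranges over $a_0,2a_0,\dots$, this series tends to zero when $a_0\to\infty$. ∎

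We can now check that (1) is a probability distribution. The functions $\ln\psi$ and $\ln(1-\psi)$ have first derivatives bounded in absolute value by $\kappa$, and second derivatives by $\kappa^2$. By (3), changing one cell changes $\ln f$ by at most $\epsilon/2\le\gamma_a$. Since $\sigma$ agrees with $s$ on the band, $0<\rho,\rho'\le1$. Because $s$ is a diagram and $X<R<X'$, one of three cases holds.

- If $X\not\subseteq s$, then $k=0$ and $\rho'=1$. The probabilities are $\theta\rho$ and $1-\theta\rho$.
- If $X'\cap s\ne\emptyset$, then $k=|R|$ and $\rho=1$. They are $1-\theta\rho'$ and $\theta\rho'$.
- Otherwise $\rho=\rho'=1$. They are $\psi(k)$ and $1-\psi(k)$.

**Lemma 5.** *Let $a_0$ be large enough. Fix a transcript $o$ and two inputs $s,s'$ that differ in one cell $z$.*

*(i) If $z$ is never certified, then $|\ln P_{s'}(o)-\ln P_s(o)|\le\epsilon$.*

*(ii) If $z$ is certified in stage $a$ and $s'$ agrees with the certified value, then*
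$$\epsilon(1-2a^{-2})\le\ln P_{s'}(o)-\ln P_s(o)\le\epsilon.$$

*Proof.* Consider a test with outcome *in*, and let $f_{\rm new}$ and $\sigma_{\rm new}$ be the values after it. The block $R$ is still uncertified, so $|\sigma_{\rm new}\cap R|=k$. Therefore
$$\psi(k)\rho=e^{-\gamma_a|X\setminus s|}\,\frac{f_{\rm new}(\sigma_{\rm new})}{f(\sigma)}.$$
The analogous identity holds for *out*. Trimming changes neither $f$ nor $\sigma$, so the product of the probabilities (1) telescopes:
$$P_s(o)=f_{\rm end}(\sigma_{\rm end})\cdot\prod_{y}e^{-\gamma_{a(y)}}\cdot\prod_{U}\frac{1-\theta_U\rho_U}{1-\theta_U}.\tag{4}$$
Here $y$ ranges over the certified cells on which $s$ disagrees with the certified value, and $a(y)$ is the stage that certified $y$. The index $U$ ranges over all tests, and $\rho_U$ is whichever of $\rho,\rho'$ belongs to the outcome *not* taken. Let $Z_U$ be the corresponding set $X$ or $X'$.

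We bound the effect of changing $z$ on $\ln\rho_U$.

- If $z$ was certified before $U$, there is no effect.
- If $z\in Z_U$, the effect is at most $\epsilon+\epsilon/2\le2\epsilon$.
- Otherwise only the ratio of $f$ changes. Its logarithm is a sum of terms $\ln\psi_T(k_T+j_T)-\ln\psi_T(k_T)$, where $k_T=|\sigma\cap R_T|$ and $|j_T|\le|R_T\cap Z_U|$. Changing $z$ leaves $j_T$ fixed, and shifts $k_T$ by one if $z\in R_T$. The second derivative bound limits the effect to $\sum_{T:\,z\in R_T}\kappa_T^2|R_T\cap Z_U|$.

Now sum over the tests $U$ of one stage $a'$. By Lemma 4, at most $\nu_{a'}$ of them have $z\in Z_U$, and $\sum_U|R_T\cap Z_U|\le\nu_{a'}|R_T|$. With (3), the effects on the $\ln\rho_U$ total at most $3\nu_{a'}\epsilon$.

On $r\le0$, the function $\ln(1-\theta e^r)$ is $2\theta$-Lipschitz. Stage $a'$ therefore changes the logarithm of the last product in (4) by at most
$$6\nu_{a'}\,\epsilon\,a'^{-3}\le\tfrac12\epsilon\,a'^{-2},$$
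provided that $a_0$ is large. All stages $a'\ge a$ together change it by at most $\epsilon a^{-2}$.

In case (i), the logarithm of the first factor of (4) changes by at most $\epsilon/2$, the second factor is unchanged, and the logarithm of the third changes by at most $\epsilon a_0^{-2}$. The total is at most $\epsilon$.

In case (ii), the first factor is unchanged, because $z$ is overwritten in $\sigma_{\rm end}$. The logarithm of the second increases by exactly $\epsilon(1-a^{-2})$. Only stages $a'\ge a$ affect the third, so its logarithm changes by at most $\epsilon a^{-2}$. ∎

**Proof of Theorem 2.** By Lemma 5, the transcript is $\epsilon$-differentially private, and hence so is the output.

Let $x\notin s$, and fix a transcript $o$ whose output $t$ contains $x$. Every cell of ${\downarrow}x$ entered $t$ by certification, by trimming, or in the output step. We count each kind.

At the start of stage $a$, either $x\in t^-$ or $x\in B$. In the first case no cell of ${\downarrow}x$ is undecided. In the second case $\beta^-(x)\le a^8A$, since otherwise trimming would remove $x$ from $t^+$. By Lemma 3, the stage certifies $O(A\ln a)$ cells of ${\downarrow}x$ and trims $O(Aa^{-2}\ln a)$ of them. By its definition, the output step adds at most $a_0/\epsilon$ cells of ${\downarrow}x$.

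Pass from $s$ to $s^x$ through diagrams, adding one cell at a time. By Lemma 5, a cell certified in stage $a$ changes the log-likelihood of $o$ by at least $\epsilon-2\epsilon a^{-2}$. Any other cell changes it by at least $\epsilon-2\epsilon$. Since $\epsilon A=a$,
$$\ln P_{s^x}(o)-\ln P_s(o)\ \ge\ \epsilon\lambda_s(x)-2a_0-\sum_aO\!\left(\frac{\ln a}{a}\right)\ \ge\ \epsilon\lambda_s(x)-\ln C$$
for an absolute constant $C\ge1$. Summing over these transcripts gives
$$e_s(x)\le Cq^{\lambda_s(x)}P_{s^x}(x\in t)\le Cq^{\lambda_s(x)}.$$

For $x\in s$ and $x\notin t$, the argument is symmetric apart from the output step. If $x$ is in the final band, then $\beta^-(x)>a_0/\epsilon$. That band is $(a_0/\epsilon)$-thin, so Lemma 3(i) gives $\beta^+(x)<a_0/\epsilon$. The output step thus decides at most $a_0/\epsilon$ cells of ${\uparrow}x$, as required. ∎

**Proof of Corollary 1.** For $x=(i,v)$, let $c_x=|\ell(v-s_i)-\ell(v-1-s_i)|$. Telescoping gives
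$$\mathbb E\,\ell(t_i-s_i)\ge\sum_{x\text{ in column }i}c_x\,e_s(x),$$
with equality when $t_i\in\{0,\dots,M\}$. Parts (i) and (ii) follow by comparing Theorems 2 and 1 with Proposition 1.

For (iii), consider the cells of column $i$ with depth greater than $\epsilon^{-1}\ln(2C/\delta)$. Failure requires an error on the nearest such cell outside $s$ or the nearest one inside $s$. Each has probability at most $\delta/2$. ∎

### B.3 Proof of Theorem 3

**(i)** By symmetry it suffices to bound upward errors and double the result. Theorem 2 gives
$$\mathbb E\sum_i(t_i-s_i)_+^2=\sum_v\sum_{i:\,s_i<v}\bigl(2(v-s_i)-1\bigr)e_s(i,v)\le2C\sum_vF_v,$$
where $F_v=\sum_{i:\,s_i<v}(v-s_i)\,q^{\lambda_s(i,v)}$.

For fixed $v$, the depths $\lambda_s(i,v)=\sum_{j\le i}(v-s_j)_+$ are the partial sums of the coefficients in $F_v$. Let $g$ be the first coefficient, which is the distance from $v$ to the largest count below it. Comparison with a geometric series gives both
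$$F_v\le\frac q{1-q}\qquad\text{and}\qquad F_v\le gq^g+\frac{q^{g+1}}{1-q}.$$

Cover the counts by $d_\epsilon$ disjoint intervals $[l,u]$ whose endpoints are counts and satisfy $u-l\le b-1$. Use the first bound when $l<v\le u$ for one of these intervals. Every other $v$ with $F_v\ne0$ equals $u+g$ for some right endpoint $u$, and there we use the second bound. Since $b-1<1/\epsilon\le1/(1-q)$,
$$\sum_vF_v\le d_\epsilon\left(\frac{(b-1)q}{1-q}+\frac{q+q^2}{(1-q)^2}\right)\le\frac32d_\epsilon V.$$
The total error is at most $6Cd_\epsilon V$.

**(ii)** If rank $i$ is the $j$th in a run of equal counts, then $\lambda_s(i,s_i+r)\ge jr$. By Theorem 1 and symmetry, each run contributes at most
$$\frac2{1+q}\sum_{j,r\ge1}(2r-1)q^{jr}=V\sum_{j\ge1}q^{j-1}\,\frac{1+q^j}{1+q}\left(\frac{1-q}{1-q^j}\right)^2.$$
The first term of the last sum is 1. For $j\ge2$, term $j$ is at most $q^{j-1}/(1+q)^2$. Since $(1-q)(1+q)^2\ge1$ for $q\le\frac13$, the sum is at most $1+q$.

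**(iii)** We place disjoint rectangles along the boundary of $s$ and hide one bit in each.

Let $H=\{v:s_i<v\le s_i+b\text{ for some }i\in[n]\}$. Then $|H|\ge b\,d_\epsilon(s)$. Put $s_{n+1}=0$, and repeat the following until $H$ is covered.

1. Let $v$ be the largest uncovered element of $H$, and let $i$ be the first rank with $s_i<v$. Then $v-s_i\le b$.
2. Let $j\in[i,n]$ be the last rank with $(j-i+1)(v-s_j)\le b$. Put $m=j-i+1$ and $h=\min\{\lfloor b/m\rfloor,\ v-s_{j+1}\}$.
3. Record the rectangle $[i,j]\times(v-h,v]$, and mark the values in $(v-h,v]$ as covered.

By construction, $s_{j+1}\le v-h\le s_j\le s_i<v$ and $mh\le b$. Each later rectangle lies strictly below and strictly to the right of this one.

If $j<n$, then $mh\ge b/2$. Indeed, $m\lfloor b/m\rfloor\ge b/2$, and the choice of $j$ gives $v-s_{j+1}>b/(m+1)$. Only the last rectangle can have $j=n$, and it still satisfies $mh^2\ge h^2\ge bh/2-b^2/16$. Summing over rectangles,
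$$\sum mh^2\ge\frac b2|H|-\frac{b^2}{16}\ge\frac7{16}b^2d_\epsilon(s).$$

Form $s'$ by filling or emptying each rectangle according to an independent fair bit. Ranks before $i$ have counts at least $v$, and ranks after $j$ have counts at most $v-h$, in both $s$ and $s'$. Hence $s'$ is a diagram. Also, for $x$ in a rectangle, $s\triangle s^x$ lies within that rectangle. So $s'$ is close to $s$.

Changing one bit changes at most $b$ records. Given the output and all other bits, its posterior odds therefore lie in $[e^{-\epsilon b},e^{\epsilon b}]$, and its posterior variance is at least $1/(4\cosh^2(\epsilon b/2))$. The expected squared error on its ranks is at least $mh^2$ times this variance. Using $V=1/(2\sinh^2(\epsilon/2))$, the average error over $s'$ is at least
$$\frac7{32}\left(\frac{b\sinh(\epsilon/2)}{\cosh(\epsilon b/2)}\right)^2d_\epsilon(s)V.$$
For $\epsilon\ge1$, the ratio in parentheses is $\tanh(\epsilon/2)>0.44$. For $\epsilon<1$, it is at least $z/\cosh z>0.44$, where $z=\epsilon b/2\in[\frac12,1]$. Finally, $\frac7{32}(0.44)^2>\frac1{24}$. ∎

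### B.4 Proof of Proposition 2

Take $K=b-1\ge1/(2\epsilon)$ blocks, each of $m=\lfloor\epsilon^{-2}\rfloor\ge1/(2\epsilon^2)$ ranks. Give every rank in block $k$ the count $K-k+\omega_k$, where the $\omega_k$ are independent fair bits. These inputs are sorted and have counts in $[0,b-1]$, so $d_\epsilon=1$.

Changing one bit shifts $m$ Laplace variables of scale $1/\epsilon$ by one. The Kullback–Leibler divergence between the two laws of $\tilde{\mathbf S}$ is
$$m(e^{-\epsilon}+\epsilon-1)\le m\epsilon^2/2\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Any guess of $\omega_k$ is therefore wrong with probability at least $\frac14$.

Given an estimate, guess the bit whose block of counts is nearer to it. A wrong guess implies squared error at least $m/4$ on that block. The average total error is thus at least $Km/16\ge\epsilon^{-3}/64$. ∎
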